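# Global Identification and Inference for Counterfactual Distributions with a Latent Confounder and No Completeness Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an instrument can identify a multidimensional latent confounder of a continuous treatment, and the counterfactuals that the confounder determines. The confounder must be recoverable from the treatment and the outcome, and it must act on the treatment, together with the instrument, through a single unknown index. First, we let the law of the treatment given the index be an unknown analytic family with monotone likelihood ratio and unimodal likelihood. An arbitrarily short interval of instrument values then gives global identification, whatever the finite, unknown dimension of the confounder. We assume neither completeness nor monotonicity in the confounder or the instrument, and there is no exceptional set of models. Second, for Gaussian treatment noise with an unknown link, $4d+5$ distinct responses to the instrument suffice for a $d$-dimensional confounder, while $d$ do not. This gives an identification theorem for the instrumental variable autoencoder of Sun and Zhang (2026). Third, we construct a score that is orthogonal to the learned representation. It gives root-$n$ confidence intervals when the representation and the other nuisances converge faster than $n^{-1/4}$.

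## 1 Introduction

A dose–response curve describes how a population would fare under a common dose. Decisions about individuals also require knowing what a unit observed at one dose would have experienced at another. When the dose is confounded, both questions can be approached by recovering the confounder itself.

Sun and Zhang (2026) propose to do this with an instrumental variable (IV). They assume that the outcome is injective in a latent confounder, and they learn the confounder with a variational autoencoder, the IV-VAE. Their program leaves two basic questions unresolved. The first is whether such a model is identified. Their Theorem 5 deduces identification from completeness, but the deduction fails: Proposition 1(a) below gives two models that satisfy its assumptions, generate the same data, and have opposite causal effects. The second is whether inference is possible at nonparametric rates. Their Theorem 6 needs the representation to converge at rate $n^{-1/2}$, and estimating the resulting variance is left open.

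Our first contribution is an identification theorem based on a different feature of their model. In the IV-VAE, the treatment is a noisy reading of one index of the instrument and the confounder. We prove that this structure identifies the confounder and every counterfactual marginal, even when the law of the noise is unknown and the instrument barely moves (Theorem 1). When the confounder determines the potential outcomes, their joint law and each unit's counterfactuals are identified as well. For the Gaussian noise of the IV-VAE, a discrete instrument is enough, and the number of values needed is linear in the latent dimension (Theorem 2).

Our second contribution concerns inference. For the Gaussian model with a discrete instrument, we construct an estimator whose bias is quadratic in all learning errors, including those of the encoder and the decoder (Theorem 3). The usual rate of double machine learning (Chernozhukov et al. 2018) then suffices, and the standard error needs no correction. Aradillas Fernandez et al. (2026) obtain second-order errors for representations of observed covariates. Our representation is a function of the outcome and needs a different score.

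Earlier nonparametric IV results mostly follow one of two routes. One combines a scalar additive or monotone outcome error with a completeness-type condition (Newey and Powell 2003; Chernozhukov and Hansen 2005). The other inverts the treatment equation (Imbens and Newey 2009; Torgovitsky 2015; D'Haultfœuille and Février 2015; Holovchak et al. 2025; Gunsilius 2026). The second route allows only one disturbance per treatment coordinate (Kasy 2011), so it excludes a confounder plus independent treatment noise. Chernozhukov et al. (2024) and Chen, Zhang and Cui (2026) instead identify marginals under copula invariance and additive instruments, respectively.

For invertible outcome equations, Nasr-Esfahany et al. (2023) study scalar monotone outcomes with a discrete treatment. Kono (2026) obtains local identification for cyclically monotone vector outcomes with a discrete treatment. Braun et al. (2025) impose a known triangular monotone structure. We know of no earlier proof that an instrument recovers a multidimensional confounder of a scalar continuous treatment without a shape restriction on the outcome equation.

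Section 2 presents identification, inference and the application to the IV-VAE. Section 3 turns to joint distributions, and Section 4 discusses limitations. All proofs are in the Technical Appendix.

## 2 Counterfactuals with unmeasured confounding: a single-index IV approach

We observe an instrument $S$ with support $\mathcal S$ in a Euclidean space, a treatment $A\in\mathbb R$, and an outcome $Y$ in a Polish space $\mathcal Y$. The confounder $Z$ takes values in a Euclidean space. A further disturbance $U$, of any dimension, may enter the outcome. The joint law of $(Z,U)$ is unknown.

### 2.1 Identification

#### 2.1.1 A continuous instrument and an unknown treatment kernel

**Assumption 2.1 (Structural equations and IV conditions).** $S$ is independent of $(Z,U)$. Given $(S,Z,U)$, the treatment has Lebesgue density $k(\cdot\mid f(S,Z))$, where $f$ is real valued and continuous. The potential outcomes are $Y(a)=g(a,Z,U)$, where $g$ is measurable and continuous in $a$, and $Y=Y(A)$.

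Write $V_s=f(s,Z)$, and call $V=(V_s)_{s\in\mathcal S}$ the unit's *response profile*. It carries all the confounding, because $Y(a)$ is independent of $(A,S)$ given $V$.

**Assumption 2.2 (Recoverability).** There is a measurable encoder $e$ such that, almost surely, $e(a,Y(a))=Z$ for all $a$.

Without $U$, this is the injectivity assumption of Sun and Zhang (2026).

**Assumption 2.3 (Treatment kernel).** The function $\psi(a,v)=-\log k(a\mid v)$ is real analytic on $\mathbb R^2$, and $\partial_1\partial_2\psi<0$. For each $a$, the function $\psi(a,\cdot)$ tends to $+\infty$ at both ends and has a single critical point $m(a)$, where $\partial_2^2\psi>0$.

An example is $\Lambda(A)=f(S,Z)+\varepsilon$. Here $\Lambda$ is any increasing analytic diffeomorphism of $\mathbb R$, and the independent noise $\varepsilon$ has any analytic log density with negative second derivative. Gaussian, logistic and Gumbel noise all qualify.

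**Assumption 2.4 (Finite dimension).** There is $d<\infty$ such that, for each finite $F\subset\mathcal S$, the vector $V_F=(V_s)_{s\in F}$ lies almost surely in a countable union of embedded $C^1$ submanifolds of $\mathbb R^F$ of dimension at most $d$.

By the constant rank theorem, this holds if $Z\in\mathbb R^d$ has a density and each $f(s,\cdot)$ is *piecewise analytic*, meaning analytic on an open set of full Lebesgue measure. Networks with ReLU, tanh or softplus activations are covered.

**Assumption 2.5 (Relevance).** Almost surely, the range of $s\mapsto V_s$ contains an open interval.

If $\mathcal S$ is an interval, however short, this says only that almost no unit has a constant profile.

Throughout, tildes denote a competing model. Two models are *equivalent* if they give the same law of $(S,A,Y)$.

**Theorem 1 (Global identification).** *Let two equivalent models satisfy Assumptions 2.1–2.5. Their kernels, latent laws and dimensions may differ.*

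*(i) For every $a$, the outcomes $Y(a)$ and $\tilde Y(a)$ have the same law.*

*Suppose in addition that both encoders are continuous.*

*(ii) There is an increasing homeomorphism $H$ of $\mathbb R$ such that, almost surely,*
$$\tilde f\big(s,\tilde e(a,Y(a))\big)=H(V_s)\qquad\text{for all }a\text{ and }s.$$

*(iii) If $Y(a)=g_0(a,V)$ for a measurable $g_0$, then $\tilde Y(a)=g_0(a,H^{-1}\circ\tilde V)$ almost surely for each $a$. The two models then have the same joint law of all potential outcomes, and they assign the same counterfactuals to almost every observed $(A,Y)$.*

**Remark 1 (Recovery of $Z$).** Suppose that in each model different latent values have different profiles. Then (ii) says that $\tilde e(A,Y)$ is an injective function of $Z$, which is the subspace identifiability sought by Sun and Zhang. If $U$ is also absent, the hypothesis of (iii) holds. A continuous encoder exists, for example, when $g$ is a conditional normalizing flow. By Tietze's theorem, one also exists when $Z$ has compact support and $g(a,z)$ is continuous and injective in $z$.

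**Remark 2 (Why a short instrument suffices).** Density ratios across values of $S$ are unaffected by an invertible outcome equation. This observation is standard in identifiable representation learning (Hyvärinen et al. 2019; Khemakhem et al. 2020). Here the ratios reveal each unit's propensity $s\mapsto k(a\mid V_s)$, but only up to a factor depending on $(a,y)$.

If the instrument could move every unit to the peak $v=m(a)$, the density of $Y(a)$ would be proportional to $\sup_s p(a,y\mid s)$, the density envelope used in IV bounds (Kitagawa 2021). A short instrument rarely reaches the peak. Nor can the data be continued analytically in $s$, since $f$ is only continuous in $s$. The missing factor is instead determined by the requirement that one finite-dimensional family of profiles must explain every dose.

The proof has two main stages. Lemma 1 shows that, at almost every dose, a competing model produces a tangent vector to the true family of profiles. Lemma 2 shows that if the competitor's factor is too large, these vectors have square-root singularities that make their span infinite dimensional. This contradicts Assumption 2.4, and exchanging the models excludes a factor that is too small. Details are in Appendix A.

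#### 2.1.2 A discrete instrument and Gaussian treatment noise

Call a model *Gaussian* if
$$\Lambda(A)=f(S,Z)+\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }(S,Z,U),\tag{1}$$
for an unknown increasing analytic diffeomorphism $\Lambda$ of $\mathbb R$. An unknown noise variance is absorbed into $\Lambda$ and $f$.

**Theorem 2 (Finitely many instrument values).** *Let two equivalent Gaussian models satisfy Assumptions 2.1 and 2.2. Suppose that the true model satisfies Assumption 2.4, and that $s\mapsto V_s$ takes at least $4d+5$ distinct values almost surely. Then conclusion (i) of Theorem 1 holds. If both encoders are continuous, so do (ii) and (iii).*

No dimension or relevance condition is placed on the competitor. In particular, a fitted model may use too many latent coordinates. The proof is in Appendix B.

#### 2.1.3 The role of the assumptions

**Proposition 1 (Counterexamples).** *Conclusion (i) can fail, even with continuous encoders, after any one of the following changes.*

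*(a) In Theorem 1, the treatment may depend on a second index, as when the variance of Gaussian noise depends on $S$. Failure occurs even if the laws of $A$ given $(Z=z,S=s)$ form a boundedly complete family in $s$ for almost every $z$.*

*(b) In Theorem 2, the number $4d+5$ is replaced by $d$.*

*(c) In Theorem 1, the kernel is $C^\infty$ rather than analytic.*

Part (a) adapts the example of nonunique ancillary statistics in Basu (1964). By (b), the smallest number that works in Theorem 2 lies between $d+1$ and $4d+5$. The constructions are in Appendix C.

### 2.2 Estimation and Inference

Consider a Gaussian model satisfying Assumptions 2.1 and 2.2, with $\mathcal S=\{1,\dots,K\}$, so that $V\in\mathbb R^K$. Fix a bounded measurable $h:\mathcal Y\to\mathbb R$, a compact interval $I$, and a bounded measurable weight $w$ on $I$. The target is
$$\Psi=\int_I w(a)\theta(a)\,da,\qquad \theta(a)=\mathbb E\,h(Y(a)).$$
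Indicators $h$ give counterfactual distribution functions under a randomized dose, and signed weights give contrasts. Put $\mu(a,Z)=\mathbb E[h(Y(a))\mid Z]$.

#### 2.2.1 A score orthogonal to the representation

A training sample supplies the following objects:

- an encoder $\hat e$ with values in a convex subset $\hat{\mathcal Z}$ of a fixed Euclidean space;
- a treatment decoder $\hat f:\hat{\mathcal Z}\to\mathbb R^K$ and an increasing link $\hat\Lambda$, which defines a kernel $\hat k$ through (1);
- an outcome regression $\hat\mu(a,z)$ and a preliminary curve $\hat\theta(a)$.

Let $L(z)$ be a $K\times\ell$ matrix with orthonormal columns whose span contains the vector of ones $\mathbf 1$ and the columns of the Jacobian $D\hat f(z)$. For $a\in I$, define
$$\Delta(a,z)=\operatorname{diag}\{\hat f(z)-\hat\Lambda(a)\mathbf 1\},\qquad N(a,z)=[\,\mathbf 1,\ \Delta L\,].$$
Let $b(a,z)$ be the first column of $N(N^\top N)^{-1}$. Let $\Pi(a,z)$ be the orthogonal projection onto the complement of the columns of $N$. Set
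$$\Gamma(z)=\int_I\Delta\Pi\Delta\,da,\qquad \lambda(z)=(\Gamma+LL^\top)^{-1}\int_I w\,(\hat\mu-\hat\theta)\,\Delta b\,da,$$
$$\gamma(a,z,t)=w(a)\{t-\hat\theta(a)\}\,b(a,z)-\Pi(a,z)\Delta(a,z)\lambda(z)\in\mathbb R^K,$$
with $\gamma=0$ for $a\notin I$.

On an independent sample of size $n$, compute $\hat Z_i=\hat e(A_i,Y_i)$ and
$$\varphi_i=\frac{\gamma_{S_i}(A_i,\hat Z_i,h(Y_i))}{\hat k(A_i\mid\hat f_{S_i}(\hat Z_i))}.$$
Let $n_s$, $\bar\varphi_s$ and $\hat\sigma_s^2$ be the count, sample mean and sample variance of the $\varphi_i$ with $S_i=s$. The estimator and its standard error are
$$\hat\Psi=\int_I w\hat\theta\,da+\sum_s\bar\varphi_s,\qquad \widehat{\mathrm{se}}^{\,2}=\sum_s\hat\sigma_s^2/n_s.$$

The vector $b$ combines instrument values so that encoder errors cancel at each dose. The term in $\lambda$ makes decoder errors cancel across doses.

#### 2.2.2 Asymptotic properties

**Assumption 2.6 (Boundedness and nondegeneracy).** There is a constant $M$, not depending on $n$, such that the following hold on $I\times\hat{\mathcal Z}$.

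- The quantities $V$, $\hat\mu$, $\hat\theta$, $\hat\Lambda$, $\hat\Lambda'$, $1/\hat\Lambda'$, $\hat f$ and the first two derivatives of $\hat f$ are bounded by $M$.
- $L$ and $\hat\mu$ are $M$-Lipschitz in $z$.
- The eigenvalues of $N^\top N$ and $\Gamma+LL^\top$ are at least $1/M$.

Let $Z^*\in\hat{\mathcal Z}$ be any measurable function of $Z$. This relabeling may depend on the training sample and need not be known. With $\|\cdot\|$ the $L_2(P)$ norm on the event $\{A\in I\}$, put
$$\begin{aligned}\delta_n={}&\|\hat e(A,Y)-Z^*\|+\|\hat f(Z^*)-V\|+\|\hat\mu(A,Z^*)-\mu(A,Z)\|\\&+\|\hat\Lambda-\Lambda\|+\|\hat\Lambda'-\Lambda'\|+\|\hat\theta-\theta\|.\end{aligned}$$

**Theorem 3 (Root-$n$ inference with a slowly learned representation).** *Suppose Assumption 2.6 holds. Given the training sample and $S_1,\dots,S_n$, with every $n_s\ge1$, the bias of $\hat\Psi$ is at most a fixed constant times $\delta_n^2$.*

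*Suppose also that $\delta_n=o_p(n^{-1/4})$ and that, given the training sample, $\sum_s\operatorname{Var}(\varphi_i\mid S_i=s)\ge1/M$. Then $\widehat{\mathrm{se}}=O_p(n^{-1/2})$ and*
$$(\hat\Psi-\Psi)/\widehat{\mathrm{se}}\ \xrightarrow{d}\ N(0,1).$$

The proof is in Appendix D.

**Remark 3 (The conditions).** The eigenvalue conditions involve only fitted objects, so they can be checked. Appendix D shows that $\Gamma+LL^\top$ is nonsingular whenever $N$ has full column rank on $I$ and $\hat f(z)$ has at least $\ell+2$ distinct entries.

The rate condition need not involve an ill-posed inverse problem. For example, if $A=c_S+Z+\varepsilon$ with $c_1\ne c_2$, the log odds of $S=2$ against $S=1$ given $(a,y)$ equal $(c_2-c_1)\{a-e(a,y)\}$ plus a constant. Learning the encoder is then a nonparametric logistic regression.

### 2.3 IV-VAE: What a global optimum recovers

The generative model of the IV-VAE is
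$$A=\mu_A(S,Z)+\sigma_A\varepsilon,\qquad Y=\mu_Y(A,Z)+\sigma_Y\eta\in\mathbb R^p.$$
Here $Z\in\mathbb R^d$, $\varepsilon$ and $\eta$ are standard normal, independent of each other and of $S$, and $\sigma_A,\sigma_Y>0$. Call such a model *admissible* if:

1. $\mu_A$ and $\mu_Y$ are continuous, and piecewise analytic in $z$;
2. each $\mu_Y(a,\cdot)$ is injective;
3. it is not the case that the law of $\mu_Y(A,Z)$ given $(S,A)$ almost surely has an analytic density on $\mathbb R^p$.

Condition 3 separates signal from outcome noise. It is automatic if $p>d$ or if each $\mu_Y(a,\cdot)$ is bounded. It can be omitted if $\sigma_Y$ is known.

**Corollary 1.** *Let the data come from an admissible model in which $\mu_A(\cdot,Z)$ takes at least $4d+5$ distinct values almost surely. Every equivalent admissible model, of any latent dimension, has the same $\sigma_Y$ and the same law of $Y(a)$ for all $a$. If both maps $\mu_Y$ admit continuous encoders, conclusions (ii) and (iii) of Theorem 1 hold for the noise-free outcomes $\mu_Y(a,Z)$.*

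*These conclusions apply to every global minimizer of the population IV-VAE loss, with Kullback–Leibler weight $\beta=1$ and any nonnegative weight on the independence penalty. For this we assume that the loss is minimized over admissible models, that the search space contains the true model with its exact posterior, and that the loss there is finite.*

The proof is in Appendix E.

## 3 From dose–response curves to individual effects: Joint distributions

Theorem 1(iii) identifies the joint law of the potential outcomes when the confounder determines them. The outcome may be a vector or an image, and no ordering of its values is used.

When $U$ is present, the coupling of $Y(a)$ and $Y(a')$ given $V$ does not enter the observed law. One can then use the conditional Fréchet–Hoeffding bounds, as Sun and Zhang (2026, Section 4) propose. For real-valued $h$, let $F_a(t\mid V)=P\{h(Y(a))\le t\mid V\}$. The probability $P\{h(Y(a))\le t,\ h(Y(a'))\le t'\}$ lies between
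$$\mathbb E\max\{F_a(t\mid V)+F_{a'}(t'\mid V)-1,\,0\}\quad\text{and}\quad\mathbb E\min\{F_a(t\mid V),\,F_{a'}(t'\mid V)\}.$$

Conclusions (i) and (ii) give
$$\big(\tilde Y(a),\,H^{-1}\circ\tilde V\big)\overset d=\big(Y(a),\,V\big)\qquad\text{for every }a,\tag{2}$$
with one $H$ for all doses. Hence both bounds are identified, and they equal the bounds that would be computed if $V$ were an observed covariate.

## 4 Discussion

An instrument can identify a latent confounder when the treatment is a noisy reading of a single index and the outcome retains the confounder. The identifying information comes from consistency across doses, so neither a large support nor completeness is needed. The same consistency yields a score that is insensitive to errors in the representation.

Several limitations remain. Recoverability is a substantive assumption, most plausible when the outcome is rich relative to the confounder. Control function methods do not need it, so neither approach contains the other. Theorem 3 assumes a learning rate rather than deriving one for a particular algorithm. It makes no efficiency claim and does not cover the additive outcome noise of Section 2.3. We also leave open the exact threshold in Theorem 2, vector treatments, and whether condition 3 of Section 2.3 is needed to identify causal effects.

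## References

Alberti, G. and Marchese, A. (2016). On the differentiability of Lipschitz functions with respect to measures in the Euclidean space. *Geometric and Functional Analysis* 26, 1–66.

Aradillas Fernandez, A., Chernozhukov, V., Cinelli, C., Klaassen, S., Newey, W., Spindler, M., Teichert-Kluge, J. and Vijaykumar, S. (2026). Pragmatic DML with AI-learned representations. arXiv:2610.01935.

Basu, D. (1964). Recovery of ancillary information. *Sankhyā A* 26, 3–16.

Braun, M., Peña, J. M. and Daoud, A. (2025). Flow IV: Counterfactual inference in nonseparable outcome models using instrumental variables. arXiv:2508.01321.

Chen, S., Zhang, P. and Cui, Y. (2026). Double machine learning of continuous treatment effects with additive instrumental variables. arXiv:2601.01471.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

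Chernozhukov, V., Fernández-Val, I., Han, S. and Wüthrich, K. (2024). Estimating causal effects of discrete and continuous treatments with binary instruments. arXiv:2403.05850.

Chernozhukov, V. and Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* 73, 245–261.

D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83, 1199–1210.

Gunsilius, F. (2026). A condition for the identification of multivariate models with binary instruments, with corrigendum and addendum. arXiv:2607.01429.

Holovchak, A., Saengkyongam, S., Meinshausen, N. and Shen, X. (2025). Distributional instrumental variable method. arXiv:2502.07641.

Hyvärinen, A., Sasaki, H. and Turner, R. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.

Imbens, G. and Newey, W. (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77, 1481–1512.

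Kasy, M. (2011). Identification in triangular systems using control functions. *Econometric Theory* 27, 663–671.

Khemakhem, I., Kingma, D., Monti, R. and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*.

Kitagawa, T. (2021). The identification region of the potential outcome distributions under instrument independence. *Journal of Econometrics* 225, 231–253.

Kono, H. (2026). Identification and estimation in a nonseparable instrumental variable model with multivariate outcomes. arXiv:2401.11422, revised version.

Nasr-Esfahany, A., Alizadeh, M. and Shah, D. (2023). Counterfactual identifiability of bijective causal models. *ICML*.

Newey, W. and Powell, J. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71, 1565–1578.

Sun, J. and Zhang, K. (2026). Nonparametric identification and inference for counterfactual distributions with confounding. arXiv:2602.15916.

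Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83, 1185–1197.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

# Technical Appendix

## A Proof of Theorem 1

Steps 1–3 use Assumptions 2.1–2.3 for both models and Assumption 2.4 for the true model only. Fix a countable dense set $\mathcal S_0\subset\mathcal S$.

### Step 1: The signed root of the kernel

By the implicit function theorem, $m$ is analytic and $m'=-\partial_1\partial_2\psi/\partial_2^2\psi>0$. Its range is $\mathbb R$. Indeed, if $m<v_0$ everywhere, then $k(a\mid v_0+1)<k(a\mid v_0)$ for all $a$, which is impossible for two densities. A lower bound is excluded in the same way.

Write $\psi(a,v)-\psi(a,m(a))=(v-m(a))^2\omega(a,v)$, where $\omega$ is analytic and positive. Put $\chi=(v-m(a))\sqrt{2\omega}$ and $\rho(a)=k(a\mid m(a))$. Then
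$$k(a\mid v)=\rho(a)\exp\{-\chi(a,v)^2/2\}.$$
The function $\chi$ is analytic and satisfies $\chi\,\partial_2\chi=\partial_2\psi$. Hence $\partial_2\chi>0$ everywhere, and each $\chi(a,\cdot)$ is a diffeomorphism of $\mathbb R$.

### Step 2: Equivalent models differ by one function

Define the $\sigma$-finite measure
$$Q(da,dy)=da\,P\{Y(a)\in dy\},$$
and define $\tilde Q$ likewise. Call $a\mapsto(a,Y(a))$ a *true path* and $a\mapsto(a,\tilde Y(a))$ a *competing path*. By Fubini's theorem, a Borel set is $Q$-null exactly when almost every true path avoids it for almost every $a$. The same holds for $\tilde Q$ and competing paths.

On $\mathbb R\times\mathcal Y$, put $V_s(a,y)=f(s,e(a,y))$ and $r_s=\chi(a,V_s)$. Define $\tilde V_s$ and $\tilde r_s$ likewise. These functions are continuous in $s$. By Assumption 2.2, $V$ is constant along true paths and $\tilde V$ is constant along competing paths.

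The law of $(A,Y)$ given $S=s$ is
$$P_s=\rho(a)e^{-r_s^2/2}\,Q.\tag{3}$$
By Scheffé's lemma, it is continuous in $s$ in total variation. Equivalence therefore gives $P_s=\tilde P_s$ for every $s\in\mathcal S$. In particular $Q$ and $\tilde Q$ have the same null sets, and "a.e." on $\mathbb R\times\mathcal Y$ will refer to either.

Compare densities for $s\in\mathcal S_0$ and use continuity in $s$. This gives a Borel function $c(a,y)$ such that, a.e.,
$$r_s^2-\tilde r_s^2=c\quad\text{for all }s\in\mathcal S,\qquad \frac{d\tilde Q}{dQ}=\frac{\rho(a)}{\tilde\rho(a)}\,e^{-c/2}.\tag{4}$$
The main task is to prove $c=0$.

### Step 3: A competitor produces tangent vectors

For finite $F\subset\mathcal S_0$, list the manifolds of Assumption 2.4 as $\mathcal M_1,\mathcal M_2,\dots$. For $x$ in their union, let $j(x)$ be the first index with $x\in\mathcal M_j$. Let $T_F(x)$ be the tangent space of $\mathcal M_{j(x)}$ at $x$. Where $r_s\neq0$, define
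$$B_s=\frac1{\partial_2\psi(a,V_s)},\qquad C_s=\frac{\partial_1\tilde\psi(a,\tilde V_s)-\partial_1\psi(a,V_s)}{\partial_2\psi(a,V_s)}.\tag{5}$$

The next lemma follows the principle that curves which decompose a measure are tangent to it (see Alberti and Marchese 2016). We give a direct proof.

**Lemma 1.** *At a.e. $(a,y)$, there is $(\alpha,\kappa)\ne(0,0)$ with $\alpha C_F+\kappa B_F\in T_F(V_F)$.*

*Proof.* Along a true path, $r_s$ vanishes at only one dose. So, a.e., the following hold: (4), $r_s\neq0$ for $s\in F$, and $V_F\in\bigcup_j\mathcal M_j$. Along almost every competing path, these properties therefore hold for all $a$ in a set $\mathcal A$ of full Lebesgue measure.

Fix such a path and put $x(a)=V_F(a,\tilde Y(a))$. The profile $\tilde V$ is constant on the path. By (4), for $a\in\mathcal A$,
$$\psi(a,x_s(a))-\tilde\psi(a,\tilde V_s)\quad\text{does not depend on }s\in F.\tag{6}$$

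For each $j$, the set $\{(a,x(a)):a\in\mathcal A,\ j(x(a))=j\}$ has at most countably many isolated points, like any subset of a Euclidean space. Take a nonisolated point $(a,x(a))$, and other points $(a_l,x(a_l))$ of the set converging to it. Let $t_l>0$ be their distances from it. Along a subsequence,
$$t_l^{-1}\big(a_l-a,\ x(a_l)-x(a)\big)\to(\alpha,\zeta).$$
The limit is a unit vector, and $\zeta\in T_F(x(a))$ because $\mathcal M_j$ is an embedded $C^1$ submanifold.

Subtract (6) at $a$ from (6) at $a_l$, divide by $t_l$, and pass to the limit. We find that
$$\kappa=\alpha\,\partial_1\psi(a,x_s(a))+\zeta_s\,\partial_2\psi(a,x_s(a))-\alpha\,\partial_1\tilde\psi(a,\tilde V_s)$$
does not depend on $s$. Thus $\zeta=\alpha C_F+\kappa B_F$. Also $(\alpha,\kappa)\neq0$, since $(\alpha,\zeta)\ne0$.

The conclusion therefore holds at almost every dose on almost every competing path. It is a Borel condition on $(a,y)$, since it says that the projections of $B_F$ and $C_F$ onto $T_F(V_F)^\perp$ are linearly dependent. So it holds a.e. ∎

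### Step 4: These vectors span an infinite-dimensional space

The next lemma is deterministic.

**Lemma 2.** *Let $k$ and $\tilde k$ satisfy Assumption 2.3. Let $V:\mathcal S\to\mathbb R$ have an open interval $J$ in its range, and let $E\subset\mathbb R$ be uncountable. For each $a\in E$, suppose that $c_a>0$ and $\tilde V^a:\mathcal S\to\mathbb R$ satisfy*
$$\tilde\chi(a,\tilde V^a_s)^2=\chi(a,V_s)^2-c_a\qquad\text{for all }s.$$
*Define $B^a$ and $C^a$ on $\mathcal S$ by (5), with $\tilde V=\tilde V^a$. Then for every $n$ there are distinct $a_1,\dots,a_n\in E$ such that the $2n$ functions $B^{a_i},C^{a_i}$ are linearly independent.*

*Proof.* Suppose this fails for some $n$. Since $|\chi(a,\cdot)|\ge\sqrt{c_a}$ on $J$, the interval $J$ lies on one side of $m(a)$. Reflecting $(a,v)\mapsto(-a,-v)$ in both kernels preserves the hypotheses and the conclusion. After passing to an uncountable subset of $E$, we may thus assume that $J$ lies to the left of $m(a)$ for all $a\in E$.

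Let $x_a<m(a)$ solve $\chi(a,x_a)^2=c_a$, and put
$$q_a(v)=\chi(a,v)^2-c_a=2\{\psi(a,v)-\psi(a,x_a)\}.$$
This function is positive on $(-\infty,x_a)\supset J$ and has a simple zero at $x_a$. Define $G$ by
$$G(a,\tilde\chi(a,v))=\partial_1\tilde\psi(a,v).$$
It is analytic on $\mathbb R^2$, and $\partial_2G<0$ because $\partial_1\partial_2\tilde\psi<0$.

*(a) The branch point $x_a$ is constant on an uncountable set.* Take any distinct $a_1,\dots,a_n\in E$ and a nontrivial relation $\sum_i(\alpha_iC^{a_i}+\kappa_iB^{a_i})=0$. For each $v\in J$, choose $s$ with $V_s=v$ and record the signs of $\tilde\chi(a_i,\tilde V_s^{a_i})$. One sign pattern $(\sigma_i)$ occurs for uncountably many $v$. For these $v$,
$$\sum_{i:\,\alpha_i\ne0}\alpha_i\,\frac{G\big(a_i,\sigma_i\sqrt{q_{a_i}(v)}\big)-\partial_1\psi(a_i,v)}{\partial_2\psi(a_i,v)}+\sum_i\frac{\kappa_i}{\partial_2\psi(a_i,v)}=0.\tag{7}$$

If all $\alpha_i$ vanish, (7) extends to an identity of meromorphic functions on $\mathbb R$. The only real pole of $1/\partial_2\psi(a_i,\cdot)$ is $m(a_i)$, and these points are distinct. So all $\kappa_i$ vanish, a contradiction. We may therefore define
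$$x=\min\{x_{a_i}:\alpha_i\neq0\},\qquad \mathcal I=\{i:\alpha_i\ne0,\ x_{a_i}=x\}.$$

The left side of (7) is meromorphic on $(-\infty,x)$, so it vanishes there. Substitute $v=x-\tau^2$ with $\tau>0$. For $i\in\mathcal I$, the root $\sqrt{q_{a_i}}$ continues to an odd analytic function of $\tau$ near $0$. Every other ingredient of (7) is meromorphic in $v$ near $x$, hence even in $\tau$. The identity continues to small negative $\tau$. Subtracting its values at $\tau$ and $-\tau$ gives
$$\sum_{i\in\mathcal I}\alpha_i\sigma_i\,R_x(a_i,v)=0,\tag{8}$$
where
$$R_x(a,v)=\frac{G(a,\sqrt q)-G(a,-\sqrt q)}{\partial_2\psi(a,v)},\qquad q=2\{\psi(a,v)-\psi(a,x)\}.$$

By analyticity, (8) holds for all $v<x$. No term vanishes there, so $|\mathcal I|\ge2$. Thus among any $n$ points of $E$, two share the same $x_a$, and $x_a$ takes fewer than $n$ values on $E$. Fix a value $x$ taken on an uncountable set $E'\subset E$. By (8), any $n$ of the functions $R_x(a,\cdot)$ with $a\in E'$ are linearly dependent on $(-\infty,x)$.

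*(b) Continuation in the dose produces a moving branch point.* Put $a_x=m^{-1}(x)$, so that $E'\subset(a_x,\infty)$. For $a<a_x$, define $\xi(a)<m(a)<x$ by
$$\chi(a,\xi(a))=-\chi(a,x).$$
Then $\xi(a)\to x$ as $a\uparrow a_x$. Choose $a_0<a_x$ with $\xi>x-1$ on $(a_0,a_x)$. On the rectangle $(a_0,\infty)\times(-\infty,x-1)$ we have $q>0$ and $\partial_2\psi<0$, so $R_x$ is analytic there.

For $v_1,\dots,v_n<x-1$, the determinant $\det[R_x(a_i,v_j)]$ vanishes whenever all $a_i\in E'$. Applying the identity theorem to one $a_i$ at a time, it vanishes whenever all $a_i>a_0$. Hence any $n$ of the functions $R_x(a,\cdot)$ with $a>a_0$ are linearly dependent on $(-\infty,x-1)$.

Since $\xi(a)<x$ and $\xi(a)\to x$, there are $a_1,\dots,a_n\in(a_0,a_x)$ with distinct $\xi(a_i)$. Each $R_x(a_i,\cdot)$ is analytic on $(-\infty,\xi(a_i))$. As $v\uparrow\xi(a_i)$, it is asymptotic to a nonzero multiple of $\sqrt{\xi(a_i)-v}$, because $q$ has a simple zero there and $\partial_2G\ne0$.

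Take a nontrivial linear relation among these functions. Let $\xi_*$ be the smallest $\xi(a_i)$ whose coefficient is nonzero. The relation extends to $(-\infty,\xi_*)$. One of its terms has a square-root singularity at $\xi_*$, and all the others are analytic there. This is impossible. ∎

### Step 5: Counterfactual marginals

Along almost every true path, the constant profile $V$ satisfies Assumption 2.5. Moreover, for almost every $a$, both (4) and the conclusion of Lemma 1 hold, the latter for all finite $F\subset\mathcal S_0$. Fix such a path. Let $E$ be the set of these $a$ for which $c(a,Y(a))>0$, and put $\tilde V^a=\tilde V(a,Y(a))$.

Take any $d+1$ distinct points $a_i\in E$. For each $F$, Lemma 1 gives $d+1$ vectors $\alpha_iC_F^{a_i}+\kappa_iB_F^{a_i}$, with $(\alpha_i,\kappa_i)\ne0$, in the single space $T_F(V_F)$. That space has dimension at most $d$. So the $2(d+1)$ functions $B^{a_i},C^{a_i}$ are linearly dependent on $F$.

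As $F$ increases to $\mathcal S_0$, the spaces of relations form a decreasing sequence of nonzero subspaces of $\mathbb R^{2d+2}$. Hence one nontrivial relation holds on all of $\mathcal S_0$. It extends to $\mathcal S$ by continuity, since $r_s^2\ge c>0$ keeps the denominators in (5) nonzero. By Lemma 2, $E$ is countable.

Thus $c\le0$ a.e. Exchanging the two models gives $c=0$ a.e.

By (4), $\tilde Q=(\rho/\tilde\rho)\,Q$. Both measures have Lebesgue measure as their first marginal, so $\rho=\tilde\rho$ a.e. and $Q=\tilde Q$. For bounded continuous $h$, the functions $\mathbb Eh(Y(a))$ and $\mathbb Eh(\tilde Y(a))$ therefore agree for almost every $a$. Both are continuous in $a$, which proves (i).

### Step 6: The confounder

Now let the encoders be continuous, and fix $s$. Since $c=0$, along almost every competing path
$$|r_s(a,\tilde Y(a))|=|\tilde\chi(a,\tilde V_s)|$$
for almost every $a$, hence for all $a$ by continuity. Put $a_*=\tilde m^{-1}(\tilde V_s)$. The function $\tilde\chi(a,\tilde V_s)$ is positive for $a<a_*$ and negative for $a>a_*$. So $r_s(a,\tilde Y(a))$ has a constant sign on each of these half-lines.

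If that sign is positive on the right half-line, then $r_s(l,\tilde Y(l))>0$ for all large integers $l$. By Fatou's lemma and (i), this has probability at most
$$\liminf_{l\to\infty} P\{r_s(l,Y(l))>0\}=\liminf_{l\to\infty} P\{V_s>m(l)\}=0.$$
The left half-line is treated in the same way. Therefore $r_s=\tilde r_s$ a.e.

Put $H_a=\tilde\chi(a,\cdot)^{-1}\circ\chi(a,\cdot)$, an increasing homeomorphism of $\mathbb R$. By continuity in $a$ and $s$, almost surely
$$\tilde V_s(a,Y(a))=H_a(V_s)\qquad\text{for all }a\text{ and }s.$$
By (i), the left side has the law of $\tilde f(s,\tilde Z)$ for every $a$. For each rational $t$, the events $\{H_a(V_s)\le t\}$ and $\{H_0(V_s)\le t\}$ are thus nested and equally likely. It follows that $H_a(V_s)=H_0(V_s)$ almost surely. Applying this to rational $a$ and $s\in\mathcal S_0$, and using continuity, proves (ii) with $H=H_0$.

### Step 7: Individual counterfactuals

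Apply the map $y\mapsto(y,H^{-1}\circ\tilde V(a,y))$ to $\tilde Y(a)$ and to $Y(a)$. By (i) and (ii), this gives (2).

If $Y(a)=g_0(a,V)$, then (2) yields $\tilde Y(a)=g_0(a,H^{-1}\circ\tilde V)$ almost surely. It also yields $H^{-1}\circ\tilde V\overset d=V$, so the joint laws agree. Finally, by (ii), both models assign to an observed $(A,Y)$ the counterfactual $g_0(a,V(A,Y))$. ∎

## B Proof of Theorem 2

We replace Lemma 2 by an algebraic lemma that covers both signs of $c$. It uses the following standard facts (van den Dries 1998, Chapters 2, 6 and 7).

- The projection of a semialgebraic set to $\mathbb R$ is finite or contains an interval.
- Over its image, the projection has a semialgebraic section.
- For every finite $j$, a semialgebraic function on an interval is $C^j$ outside a finite set.

**Lemma 3.** *Let $v_1,\dots,v_n$ be distinct reals. Let $W\subset\mathbb R^n$ be a subspace of dimension at most $D$, where $D\ge1$ and $n\ge2D+1$. Then only finitely many $t\in\mathbb R$ admit a real $c\ne0$ and a vector $r\in W$ with $r_j^2=(v_j-t)^2-c$ for all $j$.*

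*Proof.* Otherwise, the facts above give $C^{D+1}$ solutions $c(t)\neq0$ and $r(t)\in W$ on an open interval. Write
$$q(t,v)=(v-t)^2-c(t)=(v-x(t))(v-y(t)),$$
where $x,y=t\pm\sqrt c$ are distinct and possibly complex. Dots denote derivatives in $t$ at fixed $v$. Since $\dot x+\dot y=2$, we may shrink the interval and relabel the roots so that $\dot x\ne0$. We may also assume that each $r_j$ is either nowhere zero or identically zero.

Define polynomials in $v$ by
$$p_0=1,\qquad p_{i+1}=q\,\dot p_i+(\tfrac12-i)\,\dot q\,p_i.$$
Induction gives three properties:

1. $\deg p_i\le2i$.
2. If $r_j\neq0$, its $i$th derivative equals $r_j\,p_i/q^i$, evaluated at $v=v_j$.
3. At a root of $q$, we have $p_i=\dot q^{\,i}\prod_{l=0}^{i-1}(\tfrac12-l)$.

At $v=x$ we have $\dot q=-\dot x\,(x-y)\neq0$. So no $p_i$ vanishes at $x$.

Fix $t$. The $D+1$ vectors $r,\dot r,\dots,r^{(D)}$ lie in $W$, so they satisfy a nontrivial relation $\sum_i\lambda_ir^{(i)}=0$. Consider
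$$P(v)=\sum_{i=0}^D\lambda_i\,p_i(v)\,q(v)^{D-i}.$$
Its degree is at most $2D$. It is not the zero polynomial, because its nonzero terms vanish at $x$ to distinct orders $D-i$.

If $r_j\ne0$, property 2 gives $P(v_j)=0$. If $r_j$ is identically zero, then $q=\dot q=0$ at $v_j$, and property 3 gives $P(v_j)=0$ again. So $P$ has $n>2D$ roots, a contradiction. ∎

In a Gaussian model, $\chi(a,v)=\partial_2\psi(a,v)=v-\Lambda(a)$ and
$$\partial_1\psi(a,v)=-\Lambda'(a)\chi(a,v)-\Lambda''(a)/\Lambda'(a).$$
Steps 1–3 of Appendix A apply. Fix a true path along which (4) and Lemma 1 hold for almost every $a$ and all finite $F\subset\mathcal S_0$. By continuity in $s$, for almost every such path we can choose $F\subset\mathcal S_0$ of size $4d+5$ so that $v=V_F$ has distinct entries. Write $T=T_F(v)$ and $t=\Lambda(a)$.

If $\alpha=0$ in Lemma 1, then $(1/(v_j-t))_j\in T$. By the Cauchy determinant formula, these vectors are linearly independent for any $d+1$ distinct values of $t$. So $\alpha=0$ occurs for at most $d$ doses.

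If $\alpha\neq0$, multiply the inclusion in Lemma 1 coordinatewise by $v-t\mathbf 1$. Since $\tilde\Lambda'(a)>0$, we obtain
$$\tilde r_F\in W:=\operatorname{span}\{\mathbf 1,v\}+T+\operatorname{diag}(v)\,T.$$
The space $W$ does not depend on $a$, and its dimension is at most $2d+2$. By (4), $\tilde r_j^2=(v_j-t)^2-c$. Lemma 3 with $D=2d+2$ shows that $c\ne0$ for only finitely many of these doses.

Hence $c=0$ a.e. The last paragraph of Step 5 and Steps 6–7 use neither Assumption 2.4 nor Assumption 2.5, and they finish the proof. ∎

## C Proof of Proposition 1

**Part (a).** Let $S$ be uniform on $[-\frac12,\frac12]$. Given $S$, let $(X_1,X_2)$ be bivariate normal with standard margins and correlation $S$. Put $A=X_1+X_2$ and $Y=X_1-X_2$.

Both $Z=X_1$ and $\tilde Z=X_2$ are independent of $S$. Given $S=s$ and either latent variable equal to $z$, the treatment is $N((1+s)z,\,1-s^2)$. The outcome equations
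$$Y(a)=2Z-a,\qquad \tilde Y(a)=a-2\tilde Z$$
both reproduce $Y$. Their means are $-a$ and $a$. Assumptions 2.2, 2.4 and 2.5 hold with $f(s,z)=(1+s)z$.

For completeness, expand a bounded function in Hermite polynomials as $h=\sum_jh_j\mathrm{He}_j$. Mehler's formula gives
$$\mathbb E[h(X_2)\mid X_1=z,S=s]=\sum_jh_j\,s^j\,\mathrm{He}_j(z).$$
Unless $z$ is a root of some Hermite polynomial, this vanishes for all $s$ only if $h=0$ almost everywhere.

The representation $X_2=(A-Y)/2$ is independent of $S$ and, together with $A$, determines $Y$. It is not a function of $X_1$. So the example also contradicts Theorem 5 of Sun and Zhang (2026) as stated.

**A construction for (b) and (c).** Let $(Z,U)$ be standard normal with $U$ scalar, and let $Y(a)=(Z,U)$. Let $\nu_{a,s}$ be the law of $(Z,U)$ weighted by $k(a\mid f(s,z))$, and fix $s_0\in\mathcal S$.

Suppose that on some open box there are coordinates $(x,x',u)$, with $(x,x')$ functions of $z$ and $x$ scalar, that have two properties:

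- the ratios $k(a\mid f(s,z))/k(a\mid f(s_0,z))$ do not depend on $x$;
- $k(a\mid f(s_0,z))$ is strictly monotone in $x$.

Let $\varrho$ be the density of $\nu_{a,s_0}$ in these coordinates. Let $\beta$ be a nonzero smooth function with compact support in the box. The vector field
$$\varrho^{-1}\{(\partial_u\beta)\,\partial_x-(\partial_x\beta)\,\partial_u\}$$
is divergence free for every $\nu_{a,s}$. Its flow $\Phi_a$, run for a fixed time, preserves all these measures.

If the field is smooth in $a$, the model $\tilde Y(a)=\Phi_a(Z,U)$ is therefore equivalent to the original and has a continuous encoder. At a given dose, a short enough flow changes $x$ somewhere, and so changes $k(a\mid f(s_0,z))$. A diffeomorphism that preserves two measures with smooth positive densities preserves their density ratio. Hence $\Phi_a$ does not preserve the law of $(Z,U)$, and (i) fails.

**Part (b).** Take $\mathcal S=\{1,\dots,d\}$ and $A=Z_S+\varepsilon$, where $Z_s$ is the $s$th coordinate of $Z\in\mathbb R^d$ and $\varepsilon$ is standard normal. On the region where all $z_s>a$, use
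$$x=(z_1-a)^2,\qquad x'_s=(z_s-a)^2-(z_1-a)^2\quad(s\ge2).$$
The construction applies with $s_0=1$ on the box $(1,2)\times(0,1)^{d-1}\times(0,1)$.

**Part (c).** Let $\vartheta\ge0$ be smooth, supported in $[-1,1]$, and equal to $1$ near $0$. For small $\delta>0$, set
$$\psi(a,v)=\tfrac12(a-v)^2+\tfrac12\log2\pi-\tfrac12v^2\,\vartheta(v/\delta)\,\vartheta(a-3)+\lambda(v)\,\vartheta(a+3),$$
where $\lambda(v)$ is chosen so that $e^{-\psi(\cdot,v)}$ integrates to one. By the implicit function theorem, $\lambda$ is smooth, is supported in $[-\delta,\delta]$, and has derivative $O(\delta)$.

The perturbation of the Gaussian kernel is supported where $|a-v|\ge2-\delta$. It changes $\partial_2\psi$ and $\partial_1\partial_2\psi$ by $O(\delta)$. So all of Assumption 2.3 except analyticity holds.

Near $(a,v)=(3,0)$, the kernel equals $e^{av}$ times a function of $a$. Take $Z$ scalar, $f(s,z)=z+s$, and $\mathcal S$ a short interval around $0$. For $a$ near $3$, the construction applies with $x=z$ near $0$. Multiplying the vector field by a smooth cutoff in $a$ completes the example. ∎

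## D Proof of Theorem 3

### Step 1: Three identities

For all $z$, $t$ and $a\in I$,
$$\mathbf 1^\top\gamma=w\,(t-\hat\theta),\qquad L^\top\Delta\gamma=0,\qquad \int_I\Delta(a,z)\,\gamma(a,z,\hat\mu(a,z))\,da=0.\tag{9}$$
The first two follow from $N^\top b=(1,0,\dots,0)^\top$ and $N^\top\Pi=0$.

For the third, put $\xi=\int_Iw(\hat\mu-\hat\theta)\Delta b\,da$. Then $L^\top\xi=0$ and $L^\top\Gamma=0$. Multiplying $(\Gamma+LL^\top)\lambda=\xi$ by $L^\top$ gives $L^\top\lambda=0$. Hence the integral in (9) equals $\xi-\Gamma\lambda=0$.

By Assumption 2.6, both $\gamma$ and $\Delta\gamma$ are uniformly bounded and Lipschitz in $(z,t)$ for bounded $t$.

### Step 2: Expansion of the bias

Restrict $Q$ to $I\times\mathcal Y$. Since $V$ is bounded, (3) shows that the $L_2(Q)$ and $L_2(P)$ norms are equivalent there. Put
$$r=V-\Lambda(a)\mathbf 1,\qquad \hat r=\hat f(\hat e)-\hat\Lambda(a)\mathbf 1,\qquad J=\Lambda'/\hat\Lambda'.$$
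Then $\|r-\hat r\|+\|J-1\|=O(\delta_n)$. By (3), the conditional mean of $\hat\Psi$ is
$$\int_Iw\hat\theta\,da+\int J\sum_s\gamma_s\exp\{(\hat r_s^2-r_s^2)/2\}\,dQ,$$
where $\gamma$ is evaluated at $(a,\hat e(a,y),h(y))$. By boundedness, the exponential equals
$$1-\hat r_s(r_s-\hat r_s)+O(|r_s-\hat r_s|^2).$$

The remainder contributes $O(\delta_n^2)$. By the first identity in (9), the leading term and $\int_Iw\hat\theta\,da$ add up to
$$\Psi+\int_Iw\,(J-1)(\theta-\hat\theta)\,da=\Psi+O(\delta_n^2).$$
It remains to bound $\int J\,(\Delta\gamma)^\top(r-\hat r)\,dQ$.

### Step 3: Encoder and decoder errors

Put $\nu=V-\hat f(Z^*)$, which is a function of $Z$ alone. Taylor's formula gives
$$r-\hat r=\nu+D\hat f(\hat e)(Z^*-\hat e)-(\Lambda-\hat\Lambda)\mathbf 1+O(|Z^*-\hat e|^2).$$
The second and third terms lie in the column space of $L(\hat e)$, so the second identity in (9) removes them. The last term contributes $O(\delta_n^2)$.

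In the term containing $\nu$, replace $J$ by $1$ and $\hat e$ by $Z^*$. By the Cauchy–Schwarz inequality, each replacement costs $O(\delta_n^2)$. Since $\gamma$ is affine in $t$, we can then replace $h(y)$ by $\mu(a,Z)$ without changing the integral. Replacing $\mu(a,Z)$ by $\hat\mu(a,Z^*)$ costs another $O(\delta_n^2)$.

Under $Q$, the pair $(a,Z)$ is distributed as the product of Lebesgue measure and the law of $Z$. What remains is therefore
$$\mathbb E\left[\nu^\top\int_I\Delta(a,Z^*)\,\gamma\big(a,Z^*,\hat\mu(a,Z^*)\big)\,da\right],$$
which is zero by the third identity in (9). This proves the bias bound.

### Step 4: Asymptotic normality

Given the training sample and $S_1,\dots,S_n$, the $\varphi_i$ are independent and uniformly bounded. Also $n_s/n\to P(S=s)>0$. By the variance condition, the conditional variance of $\hat\Psi$ is of exact order $1/n$.

The Berry–Esseen theorem gives conditional asymptotic normality of the centered and standardized estimator. By Chebyshev's inequality, the ratio of $\widehat{\mathrm{se}}^{\,2}$ to the conditional variance tends to one in probability. The bias is $o_p(n^{-1/2})$, so Slutsky's lemma completes the proof. ∎

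**The rank claim in Remark 3.** Suppose $(\Gamma+LL^\top)x=0$ with $x\ne0$. Both matrices are positive semidefinite, so $L^\top x=0$ and $\Pi\Delta x=0$ for almost every $a\in I$. For such $a$ with $\Delta$ invertible, $x$ is a combination of $\Delta^{-1}\mathbf 1$ and the columns of $L$. The coefficient of $\Delta^{-1}\mathbf 1$ is nonzero because $L^\top x=0$.

Thus all these vectors $\Delta^{-1}\mathbf 1$ lie in the span of $x$ and the columns of $L$, which has dimension $\ell+1$. By the Cauchy determinant formula, they span a space of dimension at least $\ell+2$. This is a contradiction.

## E Proof of Corollary 1

We first remove the outcome noise by Fourier deconvolution, as in Khemakhem et al. (2020). Write $Y^\circ=\mu_Y(A,Z)$. Given $(S,A)$, the characteristic function of $Y$ is that of $Y^\circ$ multiplied by $\exp(-\sigma_Y^2|t|^2/2)$.

Suppose $\sigma_Y<\tilde\sigma_Y$. By equivalence, the conditional law of $Y^\circ$ is almost surely that of $\tilde Y^\circ$ convolved with a nondegenerate Gaussian. It then has an analytic density, contrary to condition 3. By symmetry, $\sigma_Y=\tilde\sigma_Y$. Hence $(S,A,Y^\circ)$ has the same law in both models.

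The noise-free models are Gaussian, with $\Lambda(a)=a/\sigma_A$ and $f=\mu_A/\sigma_A$. The map $(a,z)\mapsto(a,\mu_Y(a,z))$ is a Borel injection, so it has a Borel left inverse and Assumption 2.2 holds. Piecewise analyticity gives Assumption 2.4. Theorem 2 now applies, and adding back the common noise gives the laws of $Y(a)$.

For the last assertion, let $q$ be the inference network and $\tilde p$ the fitted model. With $\beta=1$, the population loss equals
$$-\mathbb E\log\tilde p(A,Y\mid S)+\mathbb E\,\mathrm{KL}\big\{q(\cdot\mid A,Y,S)\,\big\|\,\tilde p(\cdot\mid A,Y,S)\big\}+\lambda\,\mathrm{HSIC}(\hat Z,S).$$
Here $\hat Z$ is drawn from $q$, $\lambda\ge0$, and HSIC is the Hilbert–Schmidt independence criterion.

The last two terms are nonnegative. They vanish at the true model with its exact posterior, because $(\hat Z,S)$ then has the law of $(Z,S)$. The first term exceeds its value at the truth by the expected Kullback–Leibler divergence between the true and fitted laws of $(A,Y)$ given $S$. Every global minimizer is therefore equivalent to the true model, and the first part applies. ∎
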